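# A short proof of the oracle inequality for the dictionary approach to spherical deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham Ngoc and Rivoirard proved an oracle inequality with leading constant one for a calibrated Lasso estimate in the spherical convolution model. We give a short, self-contained proof with the same constants. The error vector is neither cut into a sequence of blocks nor written as a convex combination of sparse vectors: one termwise inequality of Neyman–Pearson type replaces these constructions. The proof also works under a weaker coherence assumption. An elementary argument shows that the event on which the inequality holds has probability at least $1-7K^{1-\gamma}$, with no relation imposed between the sample size and the size $K$ of the dictionary.

*AMS subject classifications:* 62G07, 62G05.

*Keywords:* Density deconvolution, Dictionary, Lasso estimate, Oracle inequalities, Calibration.

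## 1. Introduction

In the spherical convolution model, the data are

$$Z_i=\varepsilon_iX_i,\qquad i=1,\dots,N.$$

The directions $X_i\in\mathbb S^2$ are i.i.d. with an unknown density $f\in\mathbb L_2(\mathbb S^2)$. The rotations $\varepsilon_i\in\mathbb{SO}(3)$ are i.i.d. with a known density and are independent of the directions. The goal is to estimate $f$.

Healy, Hendriks and Kim [6] treated this problem with spherical harmonics, and Kerkyacharian et al. [9] with needlets. Pham Ngoc and Rivoirard [17] combined such systems in one dictionary and selected the coefficients by a Lasso, using the data-driven weights of Bertin et al. [1]. Pensky [16] later studied dictionaries for general linear inverse problems. The main result of [17], its Theorem 2, is an oracle inequality valid on an event $\Omega$ whose probability is controlled by its Theorem 1. We prove both results.

The difficulty in the oracle inequality is that the coherence assumption concerns sparse vectors, whereas the error vector need not be sparse. The proof in [17] follows Candès and Tao [5] and Bickel et al. [2]. It sorts the error into blocks, projects each block on the span of the first two, and compares consecutive blocks. Van de Geer and Bühlmann [18] project on a single function but keep the blocks. The shortest route we know of comes from Cai and Zhang [3], in the form given by Xu and Xu [19]. It writes the tail of the error as a convex combination of sparse vectors, which requires a decomposition lemma with an inductive proof (see [4, Lemma 1.1]).

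Our observation is that no decomposition of the tail is needed. We separate the head from the tail as Cai and Zhang do, and then consider the $s$ remaining dictionary functions that are *most correlated with the head*. A comparison of signs, familiar from the Neyman–Pearson lemma [13] and the bathtub principle [10, Theorem 1.14], shows that these functions control the whole tail. This classical inequality is dual to the convex decomposition, and its proof takes one line. The restricted correlation is then applied to just one pair of vectors. The first-order condition, the cone inequality and the final completion of squares are standard and are used as in [1,17].

To control $\mathbb P(\Omega)$, the proof in [17] splits the sample variance in two, applies an exponential inequality for degenerate $U$-statistics of the type proved in [8], and absorbs the remainders for large $N$. One could instead use the variance bound of Maurer and Pontil [12], which rests on concentration for self-bounding functions. We obtain that bound directly by combining Hoeffding's averaging over permutations [7] with the lower-tail argument for nonnegative variables in Maurer [11]. Peel et al. [15] and Nguyen [14] also apply Hoeffding's $U$-statistic bounds to the sample variance, with larger constants.

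Section 2 defines the estimate and states the bound on $\mathbb P(\Omega^c)$. Section 3 states the oracle inequality. The Appendix contains the proofs, which assume none of the results cited above.

## 2. The calibrated Lasso estimate of $f$

### 2.1. Preliminaries about the convolution operator

We write $\langle g,h\rangle=\int_{\mathbb S^2}g\bar h$, with norm $\|\cdot\|_2$. The dictionary consists of functions $\varphi_1,\dots,\varphi_K$ of norm one, and $N,K\ge2$. For $\lambda\in\mathbb C^K$ we put $f_\lambda=\sum_k\lambda_k\varphi_k$. The vector $\lambda_J$ is obtained from $\lambda$ by setting the coordinates outside $J$ to zero.

The operator $(Ah)(x)=\mathbb E\,h(\varepsilon_1x)$ is a contraction of $\mathbb L_2(\mathbb S^2)$ which preserves the space of spherical harmonics of each degree $l$. Let $A_l$ be its restriction to that space and $\Pi_l$ the orthogonal projection onto it. Written without coordinates, the SVD construction used in [17] is

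$$\psi_k=\sum_{l\ge0}A_l^{-1}\Pi_l\varphi_k,\qquad \hat\beta_k=\frac1N\sum_{i=1}^N\psi_k(Z_i).$$

As in [17], the procedure presupposes that the inverses exist and that the series converges in $\mathbb L_2$ to a bounded function. For spherical harmonics and needlets the sum is finite. Since $A\psi_k=\varphi_k$, independence gives

$$\mathbb E\hat\beta_k=\mathbb E\,\varphi_k(X_1)=\langle\varphi_k,f\rangle=:\beta_k.$$

This identity and boundedness are the only properties of $\psi_k$ that we use.

### 2.2. The estimator and its weights

Fix $\gamma>0$ and let $t=\sqrt{2\gamma\log K/N}$. Put $\psi_{1,k}=\Re\psi_k$, $\psi_{2,k}=\Im\psi_k$ and $M_{j,k}=\|\psi_{j,k}\|_\infty$. In this notation, formulas (17)–(22) of [17] read, for $j=1,2$,

$$\hat\sigma_{j,k}^2=\frac1{2N(N-1)}\sum_{i\ne i'}\big(\psi_{j,k}(Z_i)-\psi_{j,k}(Z_{i'})\big)^2,$$

$$\tilde\sigma_{j,k}^2=\hat\sigma_{j,k}^2+2M_{j,k}\,t\,\hat\sigma_{j,k}+4M_{j,k}^2t^2,\qquad \eta_{j,k}=\tilde\sigma_{j,k}\,t+\frac{M_{j,k}\,t^2}3.$$

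We set $\eta_k=\eta_{1,k}+\mathrm i\,\eta_{2,k}$ and $\|\eta\|_{\ell_\infty}=\max_k|\eta_k|$.

**Definition 1** ([17]). Let $\hat\lambda$ be any minimizer over $\mathbb C^K$ of

$$\|f_\lambda\|_2^2-2\Re\sum_{k=1}^K\lambda_k\hat\beta_k+2\sum_{k=1}^K\big(\eta_{1,k}|\Re\lambda_k|+\eta_{2,k}|\Im\lambda_k|\big).\tag{1}$$

The associated density estimate is $\hat f^L=\max\{\Re f_{\hat\lambda},0\}$.

Minimality enters only through the usual first-order condition.

**Proposition 1.** *For every $k$, $\;|\langle\varphi_k,f_{\hat\lambda}\rangle-\hat\beta_k|\le|\eta_k|$.*

The next result says that the weights also dominate the noise.

**Theorem 1.** *Let $\Omega$ be the event that, for all $k$,*

$$|\Re(\hat\beta_k-\beta_k)|\le\eta_{1,k}\quad\text{and}\quad|\Im(\hat\beta_k-\beta_k)|\le\eta_{2,k}.$$

*Then $\mathbb P(\Omega^c)\le7K^{1-\gamma}$.*

This contains Theorem 1 of [17], which gives the bound $C_1(\varepsilon,\delta,\gamma)K^{1-\gamma/(1+\varepsilon)}$ for every $\varepsilon>0$, provided that $\gamma>1$ and $N\le K\le\exp(N^\delta)$ with $\delta<1$.

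## 3. The oracle inequality under coherence assumptions

The restricted eigenvalues and restricted correlations of the dictionary are

$$\xi_{\min}(l)=\min_u\frac{\|f_u\|_2^2}{\|u\|_{\ell_2}^2},\qquad \theta_{l,l'}=\max_{u,v}\frac{|\langle f_u,f_v\rangle|}{\|u\|_{\ell_2}\|v\|_{\ell_2}}.$$

Here $u$ and $v$ range over nonzero vectors of $\mathbb C^K$ with at most $l$ and $l'$ nonzero coordinates respectively. In the second formula their supports are disjoint.

**Assumption 1.** The integers $1\le s\le K/2$ and $s'\in\{s,2s\}$ satisfy $\xi_{\min}(s')>\theta_{s,s'}$.

Under this assumption we define

$$\mu=\frac{\theta_{s,s'}}{\sqrt{\xi_{\min}(s')}},\qquad \kappa=\sqrt{\xi_{\min}(s')}-\mu>0.$$

**Theorem 2.** *Suppose that Assumption 1 holds. On $\Omega$, for every $\alpha>0$,*

$$\|\hat f^L-f\|_2^2\le\inf_{\substack{\lambda\in\mathbb C^K\\ \|\hat\lambda\|_{\ell_1}\le\|\lambda\|_{\ell_1}}}\ \inf_{|J|=s}\left\{\|f_\lambda-f\|_2^2+\alpha\Big(1+\frac{2\mu}\kappa\Big)^2\frac{\|\lambda_{J^c}\|_{\ell_1}^2}s+16s\Big(\frac1\alpha+\frac1{\kappa^2}\Big)\|\eta\|_{\ell_\infty}^2\right\}.$$

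The case $s'=2s$ is exactly Theorem 2 of [17], where $\mu$ and $\kappa$ are called $\mu_s$ and $\kappa_s$. The case $s'=s$ uses a one-sided form of the condition of Cai and Zhang [3]. Since $\xi_{\min}(s)\ge\xi_{\min}(2s)$ and $\theta_{s,s}\le\theta_{s,2s}$, this case has a weaker hypothesis and constants at least as good.

To see that the hypothesis is strictly weaker, take $K=3s$ unit vectors forming a regular simplex. Their mutual inner products equal $-b$, where $b=1/(3s-1)$. Then $\xi_{\min}(s)=2sb>sb=\theta_{s,s}$, whereas $\xi_{\min}(2s)=sb<\sqrt2\,sb=\theta_{s,2s}$.

## Appendix

### A.1. Proof of Proposition 1

Let $d=\langle\varphi_k,f_{\hat\lambda}\rangle-\hat\beta_k$. Adding $z\in\mathbb C$ to $\hat\lambda_k$ increases (1) by at most $|z|^2+2\Re(zd)+2|\eta_k||z|$, so this quantity is nonnegative. Take $z=-x\bar d$ with $x>0$, divide by $2x$ and let $x\to0$. This gives $|d|^2\le|\eta_k||d|$. $\square$

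### A.2. Proof of Theorem 1

Fix $(j,k)$ and drop these indices. Let $Y_i=\psi_{j,k}(Z_i)$, with sample mean $\bar Y$ and variance $\sigma^2=\operatorname{Var}Y_1$. By a union bound over the $2K$ pairs, it suffices to prove

$$\mathbb P(|\bar Y-\mathbb EY_1|>\eta)\le(2+e^{1/8})K^{-\gamma},$$

because $2(2+e^{1/8})<7$. This is trivial if $\sigma=0$. Otherwise we rescale so that $M=1$. Then $|Y_i|\le1$, $0<\sigma\le1$ and $\eta=\tilde\sigma t+t^2/3$. Note also that $K^{-\gamma}=e^{-Nt^2/2}$.

*The mean.* Bernstein's inequality states that

$$\mathbb P\big(|\bar Y-\mathbb EY_1|>\sigma t+t^2/3\big)\le2e^{-Nt^2/2}.\tag{2}$$

We recall its proof. Take $W=\pm(Y_1-\mathbb EY_1)$ and $x=t/(\sigma+2t/3)<3/2$. Expanding the exponential and using $|W|\le2$ and $p!\ge2\cdot3^{p-2}$ for $p\ge2$, we get

$$\mathbb Ee^{xW}\le1+\frac{\sigma^2x^2}{2(1-2x/3)}\le e^{x\sigma t/2}.$$

Markov's inequality bounds each tail by $e^{-Nx(\sigma t/2+t^2/3)}=e^{-Nt^2/2}$.

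*The variance.* By (2), it remains to show that $\mathbb P(\sigma>\tilde\sigma)\le e^{1/8}K^{-\gamma}$. The definition of $\tilde\sigma$ gives $2t\le\tilde\sigma\le\hat\sigma+2t$. We may therefore assume $t<1/2$, as otherwise the event is empty. On this event,

$$\sigma(\sigma-2t)\ge\tilde\sigma(\tilde\sigma-2t)=\hat\sigma^2+2t(\hat\sigma+2t-\tilde\sigma)\ge\hat\sigma^2.\tag{3}$$

The variable $H=(Y_1-Y_2)^2/2$ lies in $[0,2]$ and has mean $\sigma^2$, so $\mathbb EH^2\le2\sigma^2$. Let $n=\lfloor N/2\rfloor$. Then $n\hat\sigma^2$ is the average, over all permutations $\pi$ of $\{1,\dots,N\}$, of

$$\sum_{i=1}^n\tfrac12\big(Y_{\pi(2i-1)}-Y_{\pi(2i)}\big)^2,$$

and each such sum consists of $n$ independent copies of $H$. By convexity and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have for every $x>0$

$$\mathbb Ee^{-xn\hat\sigma^2}\le\big(\mathbb Ee^{-xH}\big)^n\le e^{n\sigma^2(x^2-x)}.$$

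Now (3) and Markov's inequality with $x=t/\sigma$ give

$$\mathbb P(\sigma>\tilde\sigma)\le\mathbb P(\hat\sigma^2\le\sigma^2-2\sigma t)\le e^{-nt^2}\le e^{-(N-1)t^2/2}\le e^{1/8}K^{-\gamma}.\qquad\square$$

### A.3. Proof of Theorem 2

Fix $\lambda$ and $J$ as in the infimum, and put $\Delta=\hat\lambda-\lambda$. Let $T$ index the $s$ largest $|\Delta_k|$, with ties broken arbitrarily here and below. Set

$$a=\|\Delta_T\|_{\ell_1},\qquad r=\|\lambda_{J^c}\|_{\ell_1},\qquad m=(a+2r)/s.$$

The triangle inequality gives $0\ge\|\hat\lambda\|_{\ell_1}-\|\lambda\|_{\ell_1}\ge\|\Delta_{J^c}\|_{\ell_1}-\|\Delta_J\|_{\ell_1}-2r$. Since $\|\Delta_J\|_{\ell_1}\le a$,

$$\|\Delta\|_{\ell_1}\le2(a+r).\tag{4}$$

Thus $\sum_{k\notin T}|\Delta_k|\le sm$. By the choice of $T$, we also have $|\Delta_k|\le a/s\le m$ for $k\notin T$.

*Bounding $a$.* Let $g=f_{\Delta_T}$ and $c_k=|\langle\varphi_k,g\rangle|$. Let $S$ index the $s$ largest $c_k$ outside $T$, which is possible as $K\ge2s$, and let $\tau=\min_{k\in S}c_k$. For every $k\notin T$,

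$$\big(|\Delta_k|-m\mathbf 1_{\{k\in S\}}\big)(c_k-\tau)\le0.$$

Indeed, on $S$ the first factor is nonpositive and the second nonnegative, and off $S$ the signs are reversed. Summing, we obtain

$$\sum_{k\notin T}|\Delta_k|c_k-m\sum_{k\in S}c_k\le\tau\Big(\sum_{k\notin T}|\Delta_k|-sm\Big)\le0.\tag{5}$$

Choose $\omega$ supported on $S$, with $|\omega_k|=1$ and $\omega_k\langle\varphi_k,g\rangle=c_k$ for $k\in S$. As $S$ and $T$ are disjoint sets of size $s\le s'$,

$$\sum_{k\in S}c_k=\langle f_\omega,g\rangle\le\theta_{s,s'}\sqrt s\,\|\Delta_T\|_{\ell_2}\le\mu\sqrt s\,\|g\|_2.\tag{6}$$

By (5) and (6),

$$\|g\|_2^2=\langle f_\Delta,g\rangle-\sum_{k\notin T}\Delta_k\langle\varphi_k,g\rangle\le\big(\|f_\Delta\|_2+\mu m\sqrt s\big)\|g\|_2.$$

Since $a\le\sqrt s\,\|\Delta_T\|_{\ell_2}$, it follows that $\sqrt{\xi_{\min}(s')}\,a\le\sqrt s\,\|g\|_2\le\sqrt s\,\|f_\Delta\|_2+\mu(a+2r)$. Hence

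$$\kappa a\le\sqrt s\,\|f_\Delta\|_2+2\mu r.\tag{7}$$

*Conclusion.* Write $\eta_*=\|\eta\|_{\ell_\infty}$. On $\Omega$, Proposition 1 gives $|\langle\varphi_k,f_{\hat\lambda}-f\rangle|\le2\eta_*$ for all $k$. We use (4), then (7), and then $8xy\le16x^2+y^2$ twice:

$$\begin{aligned}
\|f_{\hat\lambda}-f\|_2^2-\|f_\lambda-f\|_2^2&=2\Re\langle f_\Delta,f_{\hat\lambda}-f\rangle-\|f_\Delta\|_2^2\\
&\le8\eta_*(a+r)-\|f_\Delta\|_2^2\\
&\le\frac{8\eta_*\sqrt s}\kappa\|f_\Delta\|_2-\|f_\Delta\|_2^2+8\eta_*\Big(1+\frac{2\mu}\kappa\Big)r\\
&\le\frac{16s\eta_*^2}{\kappa^2}+\frac{16s\eta_*^2}\alpha+\alpha\Big(1+\frac{2\mu}\kappa\Big)^2\frac{r^2}s.
\end{aligned}$$

Finally, $f\ge0$ implies $|\hat f^L-f|\le|f_{\hat\lambda}-f|$ pointwise. Taking the infimum over $\lambda$ and $J$ proves the theorem. $\square$
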